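# A Dictatorship Theorem without Non-bossiness for Multi-type Resource Allocation with Separable or Lexicographic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-type resource allocation problem, each of $n$ agents receives one item of each of $p$ types, and there are $n$ items of each type. Published characterizations of strategyproof and efficient mechanisms for arbitrarily many agents assume non-bossiness. We remove this assumption on the domain in which every agent may report any separable preference or any lexicographic preference, the latter with an importance order and conditional rankings of her choice. For every $n$ and every $p\ge2$, a deterministic mechanism on this domain is strategyproof and Pareto-optimal if and only if it is a *generalized sequential dictatorship*. In such a mechanism, agents take their favorite remaining bundles in turn, and the next agent is determined by the reports of those who have already chosen. In particular, one fixed agent always receives her favorite bundle.

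## 1 Introduction

Consider a training program that must give each trainee a project, a supervisor and a work schedule. This is a multi-type resource allocation problem (MTRA), a model that goes back to Moulin (1995). The program would like an efficient allocation, and it would like truthful reports.

Sikdar, Guo, Wang, Xia and Cao (2021) study MTRAs in which all agents have lexicographic preferences with a common importance order $O$ over the types. They show that the types can then be allocated one after another. Composing local mechanisms that are strategyproof, non-bossy and Pareto-optimal gives a strategyproof and Pareto-optimal mechanism. The local mechanisms may be top trading cycles, in which case no agent is a dictator. They also show that such compositions can be manipulated when importance orders differ, and they ask what is possible on other domains.

Outside the $O$-legal domain, the main results are negative (Monte and Tumennasan, 2015; Mackin and Xia, 2016). However, they assume *non-bossiness*: an agent who does not change her own bundle cannot change anyone else's. This axiom is used mostly for technical convenience (Thomson, 2016), and Mackin and Xia consider it the least natural of theirs. Two questions remain: (1) *can a bossy mechanism be strategyproof and Pareto-optimal without having a dictator?* and (2) *what are all the strategyproof and Pareto-optimal mechanisms?*

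### 1.1 Contributions

We answer both questions for deterministic mechanisms on the domain $\mathcal P$ of all preferences that are separable or lexicographic. The results hold for every number $n$ of agents and every number $p\ge 2$ of types, with $n$ items per type.

- Theorem 1 shows that every strategyproof and Pareto-optimal mechanism on $\mathcal P^n$ has a dictator.
- Theorem 2 shows that these mechanisms are exactly the generalized sequential dictatorships.
- Corollary 1 shows that a strategyproof and Pareto-optimal mechanism on any larger domain has this form on $\mathcal P^n$. It also identifies the mechanisms for $O$-legal preferences that extend to $\mathcal P^n$.

Without non-bossiness, a change in one report may rearrange all the other bundles, so one cannot follow an allocation along a sequence of profiles. We instead take alternating sums over many profiles. Strategyproofness cancels the terms of the agents whose reports vary in the sum. If the set of these agents is maximal, the other agents' reports can be chosen freely, and Pareto-optimality then cancels their terms too. What remains is an identity for the menu of a single agent.

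## 2 Related Work and Discussion

The closest result is that of Monte and Tumennasan (2015). They prove that strategyproof, Pareto-optimal and non-bossy mechanisms for multiple markets are sequential dictatorships. We drop non-bossiness, but we need a richer domain: their theorem holds on every domain containing their lexicographic preferences. Mackin and Xia (2016) characterize serial dictatorships on the unrestricted domain by strategyproofness, non-bossiness and type-wise neutrality.

Non-bossiness is also assumed in the characterizations of Svensson (1999), Pápai (2001), Hatfield (2009) and Babaioff and Manaker Morag (2024). For two agents it can be dispensed with (Klaus and Miyagawa, 2002; Root and Ahn, 2020). For a single type, Pycia and Ünver (2017) describe the non-bossy strategyproof and Pareto-optimal mechanisms, and Root and Ahn note that the class without non-bossiness is unknown. We know of no published characterization for MTRAs with arbitrarily many agents that uses only strategyproofness and Pareto-optimality, the analogue of the theorem of Gibbard (1973) and Satterthwaite (1975).

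With initial endowments, individual rationality is incompatible with our two axioms (Konishi, Quint and Wako, 2001). Feng, Klaus and Klijn (2024), Feng (2025) and Wang (2026) therefore weaken efficiency and characterize variants of top trading cycles.

Reasoning with menus is due to Barberà and Peleg (1990), and reasoning with adjacent swaps to Gibbard (1977). Our two kinds of moves between separable preferences are the adjacencies used by Chatterji and Zeng (2019). Our proofs do not rely on any of the characterizations above.

## 3 Preliminaries

There are $n$ agents and $p\ge2$ types of items $D_1,\dots,D_p$, with $|D_s|=n$. A *bundle* is an element of $\mathcal D=D_1\times\dots\times D_p$. An *allocation* gives each agent a bundle and each item to exactly one agent.

**Preferences.** A preference is a linear order on $\mathcal D$. Fixing the items of all types other than $s$ induces a ranking of $D_s$, which we call an *$s$-ranking* of the preference. A preference is:

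- *separable* if, for each $s$, all its $s$-rankings coincide;
- *lexicographic* if there is an importance order on the types such that each type's ranking depends only on the items of more important types, and two bundles are compared at the most important type in which they differ;
- *simple* if it is both separable and lexicographic.

The *$O$-legal* preferences are the lexicographic ones with importance order $O$. Let $\mathcal P$ be the set of preferences that are separable or lexicographic. An agent *wants* an item of type $s$ if it is first in all her $s$-rankings.

**Desirable properties.** A mechanism maps profiles in $\mathcal P^n$ to allocations. It is *strategyproof* if no agent can gain by misreporting. It is *Pareto-optimal* if no allocation makes some agent better off and none worse off than its outcome does.

An agent's *menu* is the set of bundles she can obtain, given the other reports. Under a strategyproof mechanism, she receives the best bundle in her menu. A *dictator* is an agent whose menu is always $\mathcal D$.

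**Generalized sequential dictatorships.** In such a mechanism, the agents take their favorite remaining bundles one at a time. The first agent is fixed. Each later agent is a function of the identities and reports of the agents before her.

**Example 1.** Let $n=3$. Agent 1 chooses first. Agent 2 chooses second if agent 1's worst bundle contains a designated item, and agent 3 chooses second otherwise. This generalized sequential dictatorship is bossy. Mackin and Xia (2016) give a similar example.

## 4 Properties of Strategyproof and Pareto-optimal Mechanisms

In this section $n\ge2$, and we fix a strategyproof and Pareto-optimal mechanism and an agent $d$. A *profile* $P$ now lists the reports of the agents other than $d$, and $M(P)$ is the menu of $d$. The profile is *good* if $M(P)=\mathcal D$ and *bad* otherwise. An item is *full* if $M(P)$ contains every bundle containing it.

We often single out two types and call their items *rows* and *columns*.

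### 4.1 Counting items

Let $Y\subseteq D_s$. An item $y\in Y$ is *secured in $Y$* if there is a set $Z$ with $y\in Z\subseteq Y$ such that $|Z|$ agents rank $y$ above every item outside $Z$, in all their $s$-rankings. For example, an item of $Y$ that some agent wants is secured. If $|Y|$ agents rank the items of $Y$ first, all these items are secured.

**Lemma 1.** *If $Y\ne D_s$ and every item of $Y$ is secured in $Y$, then no agent holds an item of $Y$ that she ranks below all items outside $Y$.*

*Proof.* Say that one agent *envies* another in type $s$ if she would gain by replacing her type-$s$ item with the other's. By Pareto-optimality, envy has no cycles.

Suppose agent $\ell$ violates the lemma. She envies every holder of an item outside $Y$. So all agents with an envy path to $\ell$, including $\ell$, hold items of $Y$. One of them is envied by nobody. Let $y$ be her item, secured by the set $Z$.

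The $|Z|$ securing agents each hold $y$ or an item they prefer to $y$. Hence they hold all of $Z$, and none of them envies the holder of an item outside $Z$. But an envy path leads from the holder of $y$, through $\ell$, to an item outside $Y\supseteq Z$. This is a contradiction. ∎

A *difference* for an agent is a formal linear combination of her reports whose coefficients sum to zero. Give differences to the agents in a set $K$ and single reports to the others. Evaluating a function $\Psi$ of the profile multilinearly gives a *mixed difference over $K$*. The profiles that occur in it form its *support*.

Suppose $\Psi$ is a nonzero function on a product of report sets. A *leading set* is an inclusion-maximal set $K$, possibly empty, over which some mixed difference is nonzero. By maximality, **mixed differences over a leading set do not depend on the reports of the agents outside it.**

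Fix a type $s$. A difference $\sum_R c_RR$ has *label* $e\subseteq D_s$, where $|e|\in\{0,2\}$, if
$$\sum_R c_R\,\mathbf 1[\text{the $R$-best bundle of $M$ contains }t]=0$$
for every nonempty $M\subseteq\mathcal D$ and every $t\in D_s\setminus e$. A label *crosses* $Y$ if exactly one of its items lies in $Y$.

**Lemma 2.** *Fix $Y\subseteq D_s$, a report for $d$, and a mixed difference over a nonempty set. Suppose each agent other than $d$ satisfies one of the following:*

1. *she has a difference whose label does not cross $Y$;*
2. *she has a difference $R-R'$ and receives the same bundle under $R$ and $R'$ throughout the support;*
3. *she holds no item of $Y$ anywhere on the support.*

*Then the mixed difference of $\mathbf 1[d\text{ holds an item of }Y]$ is zero.*

*Proof.* The indicators $\mathbf 1[j\text{ holds an item of }Y]$ sum to the constant $|Y|$. Each term with $j\neq d$ has mixed difference zero. In case 1, this is because her menu does not depend on her own report. ∎

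For $\emptyset\ne Y\subsetneq D_s$, there are coefficients $\lambda_Y(\rho)$ on the rankings $\rho$ of $D_s$, with sum zero, such that
$$\sum_\rho\lambda_Y(\rho)\,\mathbf 1[\text{the $\rho$-best item of $C$ is in }Y]=\mathbf 1[C=D_s]\qquad(\emptyset\ne C\subseteq D_s).\tag{1}$$
To see this, pick $y\in Y$ and $y'\notin Y$. For $U\subseteq D_s\setminus\{y,y'\}$, the difference of the rankings $(U,y,y',\dots)$ and $(U,y',y,\dots)$ gives $\mathbf 1[C\cap U=\emptyset\text{ and }y,y'\in C]$. Sum over $U$ with signs $(-1)^{|U|}$.

Labels will be the edges of graphs. A multigraph with $v$ vertices and $m$ edges has at least $v-m$ components that are trees.

**Lemma 3.** *Let $\mathcal G$ be a family of multigraphs on one vertex set, each consisting of some fixed edges and one edge for each agent in a given set. Suppose each such agent $j$ has a vertex set $V_j$ with the following property: in any member of $\mathcal G$ and for any $t\in V_j$, her edge can be replaced by an edge at $t$ without leaving $\mathcal G$.*

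*Let $Y'$ be a tree component of a member, containing no fixed edge. Then some member has a tree component $Y''\subseteq Y'$ such that $|Y''|-1$ agents have $V_j\subseteq Y''$.*

*Proof.* Choose a smallest tree component $Y''\subseteq Y'$ over all members. Suppose the edge of $j$ lies in $Y''$ and $t\in V_j\setminus Y''$. Deleting her edge splits $Y''$ into two trees. Her new edge at $t$ touches at most one of them, so the other is a smaller tree component. ∎

### 4.2 Varying the column rankings

In this subsection labels refer to columns. List the columns as $z_1,\dots,z_n$ and fix $0\le q<n$. The first $q$ columns are *dead* and the others are *live*. A report has *depth $h$* if all its column rankings end with $z_h,\dots,z_1$. A report of depth $h$ thus also has every smaller depth.

A *fiber* is the set of all reports of a given depth $h\le q$ in one of three families:

- the simple reports with a given importance order and given non-column rankings;
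- the lexicographic reports with a given importance order and given conditional rankings of the non-column types;
- the separable reports with given non-column rankings.

A *move* is a difference $R-R'$ of two reports in a fiber, related as follows. In a simple fiber, two adjacent columns are swapped. In a lexicographic fiber, they are swapped in one conditional ranking. In a separable fiber, either two adjacent bundles are swapped, or two columns $t,t'$ are swapped in a report where each $t$-bundle is adjacent to the corresponding $t'$-bundle. The two columns involved form a label of the move. If they coincide, the label is empty.

Let $L$ be a list of live columns. A report in a simple or lexicographic fiber has *prefix $L$* if all its column rankings begin with $L$. In a separable fiber, we require the bundles with columns in $L$ to come first, column by column, with one fixed separable order inside every such column. A move has prefix $L$ if both its reports do.

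**Lemma 4.** *Every fiber is connected by moves. Let $R-R'$ be a move with prefix $L$ and label $e\neq\emptyset$.*

*(a) If $t\notin L\cup e$ is live, then $R-R'$ is the sum of a move with prefix $(L,t)$ and of moves with prefix $L$ whose labels are empty or contain $t$.*

*(b) Reordering $L$ in both reports gives a move with label $e$, which differs from $R-R'$ by a difference with empty label.*

*Proof.* For simple and lexicographic fibers, connectivity is clear. For (a), raise $t$ by adjacent swaps in both reports until it follows $L$.

For separable fibers, recall that two linear extensions of a partial order are joined by adjacent swaps of pairs on which they disagree. So separable reports with the same rankings are connected. To raise $t$ past the column $t'$ just above it, first move each $t$-bundle to just below the corresponding $t'$-bundle, and then swap the two columns. This proves connectivity. For (a), repeat this until $t$ follows $L$, and then move the $t$-bundles to just after the prefix. Each of these steps involves a $t$-bundle, and the two resulting reports again form a move.

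For (b), consider any menu. If the chosen column is in $L$, the move does not affect it. Otherwise the order of $L$ does not affect it. ∎

The next lemma is our main tool. Let $\pi$ be a set of items of distinct non-column types, and let $a\in\pi$. Let $C(P)$ be the set of columns $t$ such that some bundle of $M(P)$ contains $\pi\cup\{t\}$.

**Lemma 5.** *Suppose the agents other than $d$ are divided into $q$ witnesses $w_0,\dots,w_{q-1}$ and the remaining, variable, agents.*

- *Witness $w_h$ has a main report and an alternative report, whose difference has a label. In both, she ranks $z_i$ above $z_l$ whenever $h<i<l$. For $h\ge1$, the label is $\{z_h,z_l\}$ for some $l>h$.*
- *The main reports of each variable agent form a fiber.*
- *The agents in a set $J$ of variable agents have simple fibers. Each of their main reports has an alternative with the same column ranking and the same order on the bundles not containing $a$.*

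*Assume that:*

1. *$C(P)\ne\emptyset$ at every profile of main reports;*
2. *$C(P)$ contains all columns whenever at least one agent uses an alternative;*
3. *on main reports, $\Psi(P)=\mathbf 1[C(P)\text{ misses a column}]$ is a sum of functions, each independent of the report of some agent in $J$.*

*Then $\Psi=0$.*

*Proof.* Suppose $\Psi\ne0$, and let $K$ be a leading set of variable agents. By assumption 3, some $j^*\in J$ lies outside $K$. Let $F$ be the set of variable agents outside $K\cup\{j^*\}$.

**Step 1. Choosing the differences.** Choose a nonzero mixed difference over $K$ in which as many agents as possible have differences with empty label, and fix those differences. By Lemma 4, the other agents of $K$ can be given moves, which must have nonempty labels. Choose lists $L_j$ for these agents, of maximum total length, such that some tuple of moves with these prefixes has nonzero value.

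Consider any such tuple. By Lemma 4(a) and the two maximality conditions, for any live $t\notin L_j$ we can replace the move of $j$ by one whose label contains $t$, keeping the value nonzero. By Lemma 4(b), reordering $L_j$ does not change the value.

Merge the two columns in the label of each of $w_1,\dots,w_{q-1}$. Each resulting class contains at most one live column, and at most one class contains none. For each nonzero tuple, form a multigraph on the classes whose edges are the labels of its moves and the label of $w_0$, if she exists and it is nonempty. Since $|K|=n-2-q-|F|$, this graph has at least $2+|F|$ tree components.

**Step 2. Finding a set of columns.** We find a nonzero tuple and a nonempty proper set $Y$ of columns such that no label crosses $Y$ and no agent of $F$ holds a column of $Y$. If $F=\emptyset$, any component will do.

Otherwise, each graph has at least two tree components that do not contain the edge of $w_0$. Over all the graphs, choose a smallest such component $Y_1$. Let $Y'$ be another one in the same graph. Apply Lemma 3, with $V_j$ the classes of the live columns outside $L_j$. It gives a tree component $Y_2\subseteq Y'$, with $|Y_2|\geq|Y_1|$, and $|Y_2|-1$ agents whose lists contain all live columns of $Y_1$.

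Use the tuple in which $Y_1$ is a component, and let $Y$ be the set of columns in $Y_1$. Reorder these agents' lists and choose the report of $j^*$ so that each live column of $Y$ is wanted by someone.

Let $Y^+$ consist of $Y$ and all dead columns. It is a proper set, since one of two other components contains a live column. Each dead column $z_i$ is secured in $Y^+$ by $w_0,\dots,w_{i-1}$ and the set $\{z_1,\dots,z_i\}$. Give the agents of $F$ reports that rank $Y^+$ last. By Lemma 1, they hold no column of $Y$. None of these choices changes the value of the mixed difference.

**Step 3. Counting.** Give $j^*$ and each witness the difference between her main and alternative reports. By assumption 2, the resulting mixed difference of $\Psi$ still has the same nonzero value.

Let $d$ use a simple report in which the types of $\pi$ are most important, with the items of $\pi$ first, and the columns come next with ranking $\rho$. Throughout the support $C(P)\neq\emptyset$, so she receives $\pi$ and the $\rho$-best column of $C(P)$. In particular she holds $a$, so $j^*$ receives the same bundle under both of her reports.

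Lemma 2 therefore applies to $Y$ for each $\rho$. Combining these identities by (1) shows that the mixed difference of $1-\Psi$ is zero, a contradiction. ∎

## 5 Dictatorship of Strategyproof and Pareto-optimal Mechanisms

We start from two special classes of profiles. Both propositions concern a strategyproof and Pareto-optimal mechanism on $\mathcal P^n$ with $n\ge2$, and both are proved in the appendix.

**Proposition 1.** *For each type $s$, there is an agent $d$ whose menu is $\mathcal D$ whenever the other agents report separable preferences and want distinct items of type $s$.*

**Proposition 2.** *Let $p=2$, and let $d$ be given by Proposition 1 for type 2. If the other agents report simple preferences with type 1 most important, then every item occurs in some bundle of the menu of $d$.*

**Theorem 1.** *For all $n\ge1$ and $p\ge2$, every strategyproof and Pareto-optimal mechanism on $\mathcal P^n$ has a dictator.*

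*Proof.* Assume $n\ge2$. We define an agent $d$ and increasing classes of reports $\mathcal C^t_j$ for each agent $j\neq d$.

- If $p\ge3$, take $d$ from Proposition 1 for type 3, and fix distinct type-3 items $y_j$. Let $\mathcal C^0_j$ consist of the separable reports that want $y_j$.
- If $p=2$, take $d$ from Proposition 2. Let $\mathcal C^0_j$ consist of the simple reports with type 1 most important.
- Let $\mathcal C^1_j$ consist of all separable reports.
- For $1\le t\le p$, obtain $\mathcal C^{t+1}_j$ from $\mathcal C^t_j$ by adding the lexicographic reports with type $t$ most important.

Thus $\mathcal C_j^{p+1}=\mathcal P$. Steps 1–3 show that if all $\mathcal C^t$-profiles are good, so are all $\mathcal C^{t+1}$-profiles. Step 4 treats $\mathcal C^0$.

Suppose that all $\mathcal C^t$-profiles are good and some $\mathcal C^{t+1}$-profile is bad. If $t=0$, the rows are type 1 and the columns are type 2. If $t\ge1$, the columns are type $t$ and the rows are any other type; we fix this choice in Step 2.

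A *standard* report of $j$ is a simple report in $\mathcal C^t_j$ with rows most important and columns second. Its row and column rankings can be chosen arbitrarily. An agent who switches to a standard report with her current row first keeps that row. If she also ranks her current column first, she keeps that too.

**Step 1. There is a region that contains a bad profile and on which some column is always full.**

A *region* is a product of report sets. We shrink a region repeatedly, always keeping a bad profile in it.

Choose a bad profile in which the set $T$ of agents with reports outside $\mathcal C^t$ is as small as possible. Initially, the agents in $T$ may use $\mathcal C^{t+1}$. The others may use $\mathcal C^t$ and are called *free*.

Call $j$ *pivotal with index $i$* if, at every profile of the region, replacing her report by any report in $\mathcal C^t_j$ of depth $i$ gives a good profile. The agents in $T$ are pivotal with index 0. Pivotality persists in smaller regions, and it has the following consequence.

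> $(*)$ Suppose $d$ reports a preference with top bundle $x$. An agent who is pivotal with index $i$ does not hold the row of $x$. She does not hold the column of $x$ either, unless it is one of $z_1,\dots,z_i$.

Otherwise she could keep that item with a standard report of depth $i$, and $d$ would not receive $x$ at a good profile.

*The first witness.* Pick $w_0\in T$. Her report at the bad profile has a single column ranking, which we take as $z_1,\dots,z_n$. It is joined to a report in $\mathcal C^t$ by a path of reports in $\mathcal C^{t+1}$ with this column ranking, such that consecutive differences have labels:

- If $t\ge1$, pass directly to a simple report with columns most important. The label is empty.
- If $t=0$, pass by adjacent swaps to a simple report with the same rankings and importance order $1,2,\dots,p$. If $p\ge3$, then change the type-3 ranking, which has empty label.

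The end of the path admits no bad profile in the region. Take the last report on the path that admits one as her main report, and the next as her alternative. Restrict her to the main report.

*Level $i=1,2,\dots$.* At this point the witnesses $w_0,\dots,w_{i-1}$ have been chosen, so $i<n$, and all free agents are restricted to depth $i-1$. Choose a bad profile in the region with the fewest free agents not of depth $i$, and let $S_i$ be the set of these agents. Restrict all other free agents to depth $i$. The agents in $S_i$ cease to be free. By minimality, they are pivotal with index $i$.

If $z_i$ is full throughout the region, put $q=i$ and stop.

Otherwise, take a profile whose menu misses a bundle $x$ with column $z_i$. Let $d$ report a lexicographic preference with columns least important and top bundle $x$. Choose her column ranking to end with $z_i,\dots,z_1$ whenever her other items are not those of $x$.

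The witnesses secure every item of $\{z_1,\dots,z_i\}$. By Lemma 1 and the absence of $x$ from the menu, neither $d$ nor a free agent holds $z_i$. By $(*)$, neither does an agent of smaller index. So $z_i$ is held by an agent $w_i\in S_i$.

Give $w_i$ a standard report with her current row first and column ranking
$$z_i,z_{i+1},\dots,z_n,z_{i-1},\dots,z_1 .$$
She keeps $z_i$, so the profile is still bad. Now move $z_i$ down one position at a time until it follows $z_n$. The final report has depth $i$, so it admits no bad profile. Take the last report in this sequence that admits a bad profile in the region as her main report, and the next as her alternative. Restrict her to the main report, and go to level $i+1$.

Each completed level uses a new agent, so the process stops. The witnesses have the form required in Lemma 5.

Moreover, a profile of the final region becomes good if any nonempty set of witnesses switch to their alternatives. Indeed, let $w_h$ be the first one who switches. The alternatives of later witnesses lie in $\mathcal C^t$ and have depth $h$. So they were allowed when the alternative of $w_h$ was chosen to admit no bad profile.

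**Step 2. We may assume that some agent wants a fixed row $r$ throughout the region.**

If $t=0$, the main report of $w_0$ is separable, so she wants a row.

Let $t\ge1$. We claim that $S_1\neq\emptyset$. Otherwise the process stops at $q=1$, with $z_1$ full. Take a bad profile in the region and a missing bundle $x$. Every agent in $T$ has a lexicographic report with columns most important. Subtract from it a simple report with columns most important and the same column ranking. These differences have empty labels, and all other profiles in their support are good.

Let $d$ use a simple report with columns least important, top bundle $x$, and $z_1$ second among the columns. She holds $z_1$ at exactly one profile of the support, the bad one. Free agents never hold $z_1$, because they rank it last and $w_0$ wants it. This contradicts Lemma 2 for $Y=\{z_1\}$.

Now take a bad profile in the final region and an agent $k\in S_1$. Her report lies in $\mathcal C^t$, so she wants an item $r$ of some type other than $t$. Let that type be the rows, and restrict $k$ to reports that want $r$. Pivotality and $(*)$ hold for this choice of rows, since $\mathcal C^t$ contains all simple reports.

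**Step 3. Every row is full throughout the region.**

Since $z_q$ is full, the region has the following property.

(α) Every choice of one item of each non-column type extends to a bundle of the menu.

**Claim 1.** *Assume (α), and let $a$ be a row. Suppose that throughout the region either*

- *(β1) a fixed agent wants $a$, or*
- *(β2) every choice of one item of each non-row type extends to a bundle of the menu.*

*Then $a$ is full throughout the region.*

*Proof.* Suppose not. An agent *avoids* $a$ if it is last in all her row rankings. Among the profiles at which $a$ is not full, choose $P^*$ with the fewest free agents who do not avoid $a$. Subject to this, maximize the number of free agents who have a standard report with $a$ first. Let $J$ be the set of these last agents.

Let $x\notin M(P^*)$ contain $a$, and let $\pi$ be $x$ without its column. Give each agent who is not a witness the fiber through her report at $P^*$, of the depth required by the region. Use a simple fiber if the report is simple. Otherwise use a separable or a lexicographic fiber, according to the report. These fibers stay within the region and preserve avoidance of $a$.

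The alternative of an agent in $J$ moves $a$ to the bottom of her row ranking. By the choice of $P^*$, this makes $a$ full. Together with (α) and Step 1, this gives assumptions 1 and 2 of Lemma 5. It remains to check assumption 3.

Consider a report of $d$ whose top bundle contains $a$. Suppose that she wants $a$ or that (β1) holds. On the product of the fibers, any other agent who holds $a$ belongs to $J$. Indeed, the holder is free by $(*)$, and she does not avoid $a$ by Lemma 1. If she were outside $J$, she could keep $a$ with a standard report of depth $q$ that ranks $a$ first, contradicting the choice of $P^*$. Hence
$$\ell:=\mathbf 1[d\text{ does not hold }a]=\sum_{j\in J}\mathbf 1[j\text{ holds }a].\tag{2}$$
An agent of $J$ holds $a$ exactly when it occurs in her menu. So the $j$th term does not depend on her main report.

Fix a nonempty set $U$ of columns. We use three reports of $d$. In each, the types other than rows and columns are lexicographically most important, with the items of $\pi$ first. By (α), she receives those items. The three reports use one column ranking, which begins with $U$. They order row–column pairs as follows.

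- $R_2$ compares columns first and then rows, with $a$ first.
- $R_3$ agrees with $R_2$, except that $a$ is last in the columns outside $U$.
- $R_1$ agrees with $R_2$, except that two pairs whose columns are both in $U$ are compared by rows first.

The reports $R_1$ and $R_2$ are separable, and $R_3$ is lexicographic. Write $\ell_1,\ell_2,\ell_3$ for the corresponding indicators in (2).

If a column of $U$ is available with the more important items, then $\ell_1=\mathbf 1[C\cap U=\emptyset]$ and $\ell_2=\ell_3$. Under (β2), this is always the case.

Otherwise (β1) holds and $C\cap U=\emptyset$. Then $\ell_1=\ell_2$, and $\ell_3=1$ by Lemma 1.

Thus $\mathbf 1[C\cap U=\emptyset]$ equals $\ell_1$ under (β2), and it equals $\ell_1-\ell_2+\ell_3$ under (β1). Since
$$\Psi=\sum_{U\ne\emptyset}(-1)^{|U|+1}\,\mathbf 1[C\cap U=\emptyset],$$
assumption 3 follows from (2). Lemma 5 now gives $x\in M(P^*)$, a contradiction. ∎

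By Claim 1 with (β1), the row $r$ is full. This gives (β2), so every row is full. But the region contains a bad profile. This contradiction completes the passage from $\mathcal C^t$ to $\mathcal C^{t+1}$.

**Step 4. All $\mathcal C^0$-profiles are good.**

For $p\ge3$, this is Proposition 1. For $p=2$, take the region of all $\mathcal C^0$-profiles, with $q=0$, no witnesses and all agents free. Proposition 2 gives (α) and (β2). The proof of Claim 1 applies unchanged and shows that every row is full. ∎

**Theorem 2.** *For all $n\ge1$ and $p\ge2$, a mechanism on $\mathcal P^n$ is strategyproof and Pareto-optimal if and only if it is a generalized sequential dictatorship.*

*Proof.* In a generalized sequential dictatorship, an agent's turn and the items available to her are determined before her report is read. So the mechanism is strategyproof. In any other allocation, the first agent whose bundle changes is worse off. So it is Pareto-optimal.

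For the converse, we prove a slightly stronger statement by induction on $n$. Each agent may have several reports that represent the same preference, provided that every preference in $\mathcal P$ is represented. The case $n=1$ is trivial.

Let $n\geq2$. Select one report for each agent and each preference. By Theorem 1, the restricted mechanism has a dictator. Two selections that differ in one representative have the same dictator: they share a profile at which all agents have the same preference, and only one agent receives its top bundle. All selections are connected by such changes, and every profile belongs to some selection. Hence the whole mechanism has a dictator.

Fix her report and remove her bundle. The other agents now face a strategyproof and Pareto-optimal mechanism with $n-1$ items per type. Restricting preferences to the remaining items maps $\mathcal P$ onto the corresponding smaller domain. By induction, this mechanism is a generalized sequential dictatorship. ∎

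**Corollary 1.** *Let $p\geq 2$.*

1. *A strategyproof and Pareto-optimal mechanism on any domain containing $\mathcal P^n$ agrees on $\mathcal P^n$ with a generalized sequential dictatorship.*
2. *A mechanism for $O$-legal profiles extends to a strategyproof and Pareto-optimal mechanism on $\mathcal P^n$ if and only if it is the restriction of a generalized sequential dictatorship.*

*Proof.* Both properties are inherited by restrictions, so both parts follow from Theorem 2. ∎

In particular, no $O$-legal composition without a dictator has such an extension, even a bossy one.

## 6 Conclusion and Future Work

When agents may report any separable or lexicographic preference, strategyproofness and Pareto-optimality alone force a deterministic mechanism for two or more types to be a generalized sequential dictatorship. Dropping non-bossiness adds just one freedom: the full report of an agent who has already chosen may determine who chooses next.

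Our proof uses both kinds of preferences. We have not proved the theorem for the separable domain alone or the lexicographic domain alone. On larger domains, including the unrestricted one, we determine the mechanism only at profiles in $\mathcal P^n$. These cases, and randomized mechanisms, are natural next questions.

## 7 Appendix

### 7.1 Proof of Proposition 1

Call the items of type $s$ rows. Write bundles as $(u,c)$, where $u$ is a row and $c$ belongs to the product $X$ of the other types. A *$v$-report* is a simple report with rows most important and $v$ first. Pareto-optimality gives the following fact.

> (H) Suppose the agents other than $i$ want distinct rows, and $u$ is the remaining row. If $i$ does not rank her own row above $u$, then she holds $u$ and every other agent holds the row she wants.

**Step 1. Menus of two agents.** Fix agents $i\neq j$. Give the others separable reports that want distinct rows, leaving the rows $u$ and $v$. For a separable report $R$ of $j$ that wants $v$, let $A(R)$ and $B(R)$ be the sets of $c\in X$ such that $(u,c)$ and $(v,c)$, respectively, lie in the menu of $i$. By (H), $A(R)\neq\emptyset$. We prove three facts.

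(a) $B(R)\subseteq A(R)$.

For $c\in B(R)$, let $i$ use a simple report with rows least important and top bundle $(u,c)$. She receives $c$, and by (H) she receives $u$.

(b) If $R$ is a $v$-report, then $B(R)\subseteq B(R')$ for every separable $R'$ that wants $v$. In particular, $B$ is the same for all $v$-reports.

Call a report of $i$ a *test* if each of its row rankings begins with $u$ and $v$, in either order. By (H), under a test either $i$ holds $v$, or she holds $u$ and $j$ holds $v$. If $i$ receives $v$ against $R$, then $v$ does not occur in the menu of $j$. So $i$ also receives $v$ against $R'$. Now use a lexicographic test with rows least important and top bundle $(v,c)$, which prefers $u$ to $v$ except together with $c$. It gives her $v$ exactly when $c\in B$.

(c) If $B\ne\emptyset$ for $v$-reports, then $A$ is the same for all $v$-reports.

Take $c\notin B$, at Hamming distance $m$ from $B$. Consider the additive utility that gives 1 for each item of $c$, $m-\frac12$ for $v$, 0 for $u$ and $-2p$ for every other row. Perturb the item utilities slightly to break ties. This defines a separable test. Before the perturbation, the best available bundle in row $v$ has utility $p-\frac32$. The best one in row $u$ has utility $p-1$ if $c\in A$, and at most $p-2$ otherwise. So $i$ receives $v$ exactly when $c\notin A$. As in (b), this event is the same for all $v$-reports.

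**Step 2. One of the two agents wins both rows.** Say that $i$ *wins* $v$ if $B\ne\emptyset$ for $v$-reports. If both agents use $v$-reports with $u$ second, Pareto-optimality gives $v$ to one of them. So exactly one of them wins $v$, and likewise for $u$.

Suppose $i$ wins $u$ and $j$ wins $v$. Let $i$ use a $v$-report and $j$ a $u$-report. By (c), each chooses her non-row items from a fixed subset of $X$. Any two choices can be made simultaneously, so the two subsets have no item in common. Let the same type be second in importance for both agents. In that type, let each rank the items occurring in the other's subset above those occurring in her own. Exchanging their items of that type benefits both, a contradiction.

So one agent wins both rows, and we say that she *beats* the other. This relation depends only on the reports of the remaining agents.

If $A=X$ at some $v$-report of $j$, then $i$ beats $j$. Otherwise, by (c), the bundle of $j$ would be the same for all $u$-reports of $i$, although $i$ can obtain its non-row items.

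**Step 3. The winner does not envy the loser.** Suppose $i$ beats $j$ and uses a $u$-report. Suppose $j$ uses either a $v$-report or a $u$-report with $v$ second. Then $i$ holds $u$ and $j$ holds $v$. By (b) and (c), the bundle of $i$ does not depend on the non-row rankings of $j$. Hence every bundle with row $v$ in the menu of $j$ is disjoint from it.

If $i$ envied $j$ in a non-row type, $j$ could rank $i$'s item first and her own second in that type, and her own items first in the other non-row types. Neither bundle would change, and the two agents would gain by an exchange. So $i$ envies $j$ in no non-row type.

**Step 4. A candidate dictator for each assignment of rows.** Let $h$ be a bijection from agents to rows. Give each agent $j$ an $h(j)$-report, with a common ranking of one non-row type. The agent $d$ who holds the best item of that type is envied by everyone. By Step 3, she beats everyone.

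This remains true when she changes her report. By Step 3, every $h(d)$-report therefore gives her its top bundle, so the row $h(d)$ is full in her menu. By Step 2 and (c), it stays full when the other agents change their $h(j)$-reports one at a time. At most one agent has this property. Call her $d(h)$.

**Step 5. The candidate does not depend on $h$.** Let $d=d(h)$. Obtain $h'$ from $h$ by exchanging $u=h(d)$ and $v=h(j)$ for some $j\ne d$. Suppose $k=d(h')\ne d$. Since $d$ beats $j$, we have $k\ne j$.

Make one non-row type second in importance for everyone. Give the agents other than $d$ and $j$ reports as in Step 4 that want distinct items of this type, leaving the items $e$ and $e'$. Let $k$ want $y$ and rank $e'$ second. Let $j$ want $e$. Let $d$ use a $u$-report that ranks $y$ first and $e$ second.

If the row ranking of $j$ begins with $v,u$, then $d$ receives $y$. Pareto-optimality then gives $e'$ to $k$ and $e$ to $j$.

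Now exchange $v$ and $u$ in the row ranking of $j$. Since $d$ wins $u$, agent $j$ keeps her bundle. By Step 3, $d$ does not envy $j$, so she still holds $y$. By (a), with $u$ and $v$ exchanged, she can also obtain $y$ with a $v$-report. At that profile, however, $k=d(h')$ receives her top bundle, which contains $y$. This is a contradiction.

Exchanges involving $d$ connect all bijections, so $d=d(h)$ for every $h$.

**Step 6. The whole menu.** Consider separable profiles in which the agents other than $d$ want distinct rows. We use induction on the number $m$ of *exceptional* agents, those whose report is not a $v$-report for any $v$.

Let $u$ be the row that nobody wants. If $m=0$, it is full by Steps 4 and 5. If $m>0$ and an exceptional agent wants $v$, replacing her report by a $v$-report gives a good profile. By (b) and (a), both $v$ and $u$ are then full at the original profile.

Suppose some profile with at most $m$ exceptional agents is bad. Over all such profiles, choose a smallest set of items of distinct types that includes a row and is contained in no bundle of the menu. Its row $v$ is wanted by an agent $j$ who has a $v$-report. Since $u$ is full, $d$ beats $j$, so the set has another item. Call the type of that item the columns, and remove the item to obtain $\pi$.

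By (b), we may assume that $j$ ranks $u$ second. Apply Lemma 5 with $q=0$, $a=v$ and $J=\{j\}$. Use separable fibers for the exceptional agents and simple fibers for the others. The alternative of $j$ exchanges $v$ and $u$ in her row ranking.

Assumption 1 holds by minimality of the chosen set. Assumption 2 holds because, under the alternative, nobody wants $v$, so it is full. Assumption 3 holds by (b). The conclusion of Lemma 5 contradicts the choice of the set. ∎

### 7.2 Proof of Proposition 2

The rows are type 1 and the columns are type 2. The report of each agent other than $d$ is a pair $(\rho,\sigma)$ of a row ranking and a column ranking. Let
$$\Psi(P)=\mathbf 1[\text{some row or column does not occur in }M(P)],$$
and suppose $\Psi\ne0$.

**Step 1. For each nonempty proper set $Y$ of rows, or of columns, $1-\Psi$ is a linear combination, over reports of $d$, of the indicators $\mathbf 1[d\text{ holds an item of }Y]$.**

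By symmetry, let $Y$ be a set of rows. For a set $U$ of columns, fix a column ranking that begins with $U$. For a row ranking $\rho$, consider two reports.

- $H(U,\rho)$ ranks the bundles with columns in $U$ first, by column and then by $\rho$. It ranks the other bundles by $\rho$ and then by column. This report is separable.
- $H'(U,\rho)$ is lexicographic with columns most important. It uses $\rho$ in the columns of $U$ and a fixed row ranking in the others.

If a column of $U$ occurs in the menu, the two reports choose the same bundle. Otherwise $H$ chooses the $\rho$-best row that occurs, and the choice of $H'$ does not depend on $\rho$. Applying $\lambda_Y$ from (1) to $H-H'$ therefore gives
$$\mathbf 1[\text{no column of $U$ occurs}]\cdot\mathbf 1[\text{all rows occur}].$$
Summing over $U$ with signs $(-1)^{|U|}$ gives $1-\Psi$.

Consequently, a mixed difference of $\Psi$ is zero whenever the hypotheses of Lemma 2 hold for $Y$ and every report of $d$.

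**Step 2. Choosing the differences.** Let $K$ be a leading set for $\Psi$, and let $F$ be the set of remaining agents other than $d$. Let $\mathcal V$ be the span of the functions $\rho\mapsto\mathbf 1[\text{the $\rho$-best row of $S$ is }t]$. For a fixed menu and a fixed $\sigma$, every function of the chosen bundle lies in $\mathcal V$.

Call a difference *silent* if it uses a single $\sigma$ and annihilates $\mathcal V$. It has empty label in both types. Call a difference *flat* if it has the form $(\rho,\sigma)-(\rho,\sigma')$. It has empty label for rows.

Choose a nonzero mixed difference over $K$ with as many silent differences as possible and, subject to that, as many flat ones as possible. For any other agent of $K$, we may replace all her column rankings by an arbitrary fixed one. This changes her difference by a combination of flat ones, so it does not change the value.

Suppose there is no flat difference. If there is no silent one either, let the agents want distinct columns. Then $\Psi$ vanishes on the support by Proposition 1, a contradiction. If there is a silent one, that agent wants some column $c$. Let all agents without silent differences rank $c$ last. Lemma 1 and Step 1 with $Y=\{c\}$ give a contradiction.

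So some agent $j^*$ has a flat difference. Let her row ranking $\rho$ vary, and fix all other silent and flat differences. Number the remaining agents of $K$ as $1,\dots,r$, and fix their column rankings.

By maximality of the number of silent differences, the resulting function of $(\rho_1,\dots,\rho_r,\rho)$ lies in $\mathcal V^{\otimes(r+1)}$, up to terms independent of some $\rho_j$. So, up to such terms, it is a sum over tuples $(S_1,\dots,S_r)$ of sets of rows, where each summand depends on $\rho_j$ only through the best row of $S_j$. Choose an inclusion-minimal tuple whose summand has a nonzero mixed difference. Let $N_j$ be the complement of $S_j$.

For ordered pairs $e_j$ of rows in $S_j$, let $\varphi(e;\rho)$ be the corresponding mixed difference of this summand. By minimality, it is also the mixed difference of $\Psi$ in which each agent $j$ ranks $N_j$ first, in any order, then swaps the pair $e_j$, and ranks the remaining rows in any order. View the pairs as edges. We use two rules.

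- **Exchange.** For $t\in S_j$, the value with $e_j=(y,y')$ is the sum of the values with $(y,t)$ and $(t,y')$. So the edge of $j$ can be made incident to $t$, keeping the value nonzero.
- **Vanishing.** The value is zero if a nonempty proper set $Y$ of rows is crossed by no edge and the orders can be chosen to secure all its rows. This follows from Lemma 1 and Step 1, after letting the agents of $F$ rank $Y$ last.

If $F=\emptyset$, nothing needs to be secured. Since $r\le n-2$, any component then gives a contradiction. Hence $r\le n-3$.

**Step 3. Some nonzero value has an isolated row.** Suppose not, and fix $\rho$ for which some value is nonzero. Every graph with nonzero value has at least three tree components. Let $Y_1$ be a smallest tree component over all these graphs, so that $|Y_1|\ge2$.

Apply Lemma 3, with $V_j=S_j$, to two other tree components of the same graph. This gives at least $2(|Y_1|-1)\ge|Y_1|$ agents with $Y_1\subseteq N_j$. They can be made to want all the rows of $Y_1$, contradicting the vanishing rule.

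**Step 4. A secured set of rows.** Among the nonzero pairs $(e,\rho)$, choose one in which an isolated row $x$ appears as early in $\rho$ as possible. Let $\Pi$ be the list of rows before $x$, and put $Z=\Pi\cup\bigcup_jN_j$.

By the vanishing rule, neither a row of some $N_j$ nor the top row of $\rho$ is isolated in a nonzero pair. Hence $x\notin Z$. Moreover, no row of $Z$ is isolated in any nonzero pair whose ranking begins with $\Pi$.

For a function in $\mathcal V$, the effect of an adjacent swap depends only on the swapped pair and the set of rows above it. If $x$ is isolated in $e$, then $\varphi(e;\cdot)\in\mathcal V$ vanishes on rankings that begin with $x$. So it does not depend on the order of the rows below $x$.

Among the tuples $e$ that isolate $x$ and are nonzero on rankings beginning with $(\Pi,x)$, choose one with the least number $m$ of edges meeting $Z$.

*Case 1: $m\le|Z|$.* Put $Y=Z\cup\{x\}$, and let $\rho$ begin with $(\Pi,x)$ and rank $Y$ first. By exchange, make each of the $m$ edges incident to $x$. No row of $Z$ is isolated, so $m=|Z|$ and all these edges lie in $Y$. The other edges avoid $Y$. These $m$ agents and $j^*$ can all rank $Y$ first, which secures it. Since $|Y|\le r+1<n$, this contradicts the vanishing rule.

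*Case 2: $m>|Z|$.* The other $r-m$ edges lie outside $Z\cup\{x\}$. By exchange, make them all incident to one row outside $Z\cup\{x\}$, so that they cover at most $r-m+1$ rows. At least $r-m+3$ rows lie outside $Z\cup\{x\}$, so one of these rows, $y$, is on none of them.

Replace each edge $(z,y')$ with $z\in Z$ and $y'\notin Z\cup\{y\}$ by $(z,y)$. The other term in the exchange is zero by minimality of $m$, so the value stays nonzero. Now no edge crosses $Y=Z\cup\{x,y\}$. The $m$ agents whose edges meet $Z$, together with $j^*$, can all rank $Y$ first. Since $|Y|\le m+1<n$, this again contradicts the vanishing rule.

Therefore $\Psi=0$. ∎
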